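# WHICH WORKING MODELS CAN *A*-LEARNING USE? A CLASSIFICATION FOR DYNAMIC TREATMENT REGIMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** *A*-learning is doubly robust: given a correct model for the treatment contrast, it needs a correct model for either the baseline mean or the propensity score. In multi-stage studies the contrast is hard to model, and the optimal regime depends only on its sign. We ask which nuisance functions are enough when one models the decision rule and leaves the contrast unrestricted.

We answer this for every continuous real-valued function of the propensity score and the two conditional means. For a single decision, up to a monotone transformation, the function must lie between the two conditional means or between the two retrospective propensity scores. At any later stage only two functions remain: the propensity score and the *larger* conditional mean. In particular, the usual baseline does not survive backward induction, whatever estimator is used. We also give necessary and sufficient conditions for vector-valued functions. A tournament of *A*-learning scores uses all the admissible real-valued models at once, over any fixed number of stages. For sparse linear regimes it attains the minimax regret rate of a randomized trial.

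*Key words and phrases.* *A*-learning, double robustness, dynamic treatment regime, model misspecification, oracle inequality, Simpson's paradox.

## 1. Introduction

A dynamic treatment regime chooses each treatment from the history available at the time. With observational data and many covariates, some model is needed to remove confounding, even when all confounders are measured [Robins and Ritov (1997)]. *A*-learning [Murphy (2003), Robins (2004)] offers a choice. Besides the contrast $C=\mu_1-\mu_0$ between the two conditional means, the analyst must correctly model either the baseline $\mu_0$ or the propensity score $\pi$.

Shi, Fan, Song and Lu (2018) extended this property to two-stage studies with exponentially many covariates. They take the last contrast to be linear, which they regard as a technical convenience, and let the first be misspecified. Their treatment of the first stage has a notable feature. If $\pi^*$ and $h^*$ are the working propensity and baseline, and one of them is correct, then
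$$\mathrm E\{(A-\pi^*)(Y-h^*)\mid X\}=\pi(1-\pi^*)\,C .$$
The unknown factor $\pi(1-\pi^*)$ enters their least favorable parameter (7.1). It changes the size of the contrast but preserves its sign, and a decision needs only the sign. This raises a question. If we model the rule and not the contrast, which functions can play the roles of $\pi$ and $\mu_0$, and is the answer the same at every stage?

Existing work starts from a given set of nuisance functions. Zhang et al. (2013), Athey and Wager (2021) and Sakaguchi (2024) learn rules from a propensity model together with outcome models for every treatment. The last paper obtains $n^{-1/2}$ regret for dynamic regimes under rate conditions on both. Kitagawa and Tetenov (2018) obtain faster rates under a margin condition with known propensity score. Kallus (2021) exploits the invariance of the optimal rule under positive reweighting, and Xie and Jiang (2021) use a model for the whole optimal $Q$-function. Sequential double robustness [Luedtke et al. (2017)] concerns the value of a given regime.

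Existing characterizations concern parameters. Frangakis (2019) and Ying (2024) study when a parameter has a doubly robust estimator. D'Amour and Franks (2021) describe, for a given law, the covariate reductions that preserve an average effect. These include the propensity score [Rosenbaum and Rubin (1983)] and the prognostic score [Hansen (2008)]. We know of no earlier description of the working models under which an optimal regime can be learned. We obtain three results.

First, for a single decision, a continuous real-valued nuisance function permits consistent learning exactly when it belongs to one of two families (Theorem 4.1). One family contains every mean of $\mu_0$ and $\mu_1$, and the other contains $\pi$. They correspond to the two rulings of the independence surface of a $2\times2$ table [Fienberg and Gilbert (1970)]. For vector-valued functions we characterize selection at the root-$n$ rate, and show that *A*-learning scores achieve this rate whenever any selector does (Theorem 4.2).

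Second, backward induction reduces each family to one member, namely $\max(\mu_0,\mu_1)$ and $\pi$ (Theorem 5.1). The assumption on the last contrast in Shi et al. (2018) therefore cannot be dropped. Without it, regret can stay above $0.045$ at every sample size, although both baselines and the optimal last rule are known and the first stage is randomized.

Third, we prove an oracle inequality for a procedure that need not know which model is correct at which stage (Theorem 3.1). The difficulty is that the values of suboptimal regimes need not be estimable, so maximizing an estimated value is not available. We instead compare two candidates at a time, choosing the nuisance values so that the bias favors whichever candidate is correct.

Section 2 describes the procedure and Section 3 bounds its regret. Sections 4 and 5 contain the classifications. Section 6 discusses limitations, and all proofs are in the Appendix.

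## 2. Pairwise *A*-learning

### 2.1. Setting

We observe $n$ independent copies of $(Z_1,A_1,\dots,Z_T,A_T,Y)$. Here $Z_t$ is a covariate vector, $A_t\in\{0,1\}$ is a treatment, and $Y\in[0,1]$ is an outcome to be maximized. Let $X_t$ be the history preceding $A_t$. We assume consistency of potential outcomes and sequential randomization. Starting from $V_{T+1}=Y$, define
$$\pi_t=\Pr(A_t=1\mid X_t),\qquad \mu_{t,a}=\mathrm E(V_{t+1}\mid X_t,A_t=a),$$
$$V_t=\max_a\mu_{t,a},\qquad C_t=\mu_{t,1}-\mu_{t,0}.$$
A regime $d=(d_1,\dots,d_T)$ has regret $R(d)=\mathrm EV_1-\mathrm EY^\star(d)$, where $Y^\star(d)$ is its potential outcome. We suppress the argument $X_t$ and write $\mathbb P_n$ for the sample mean.

A *table* is a point $\vartheta=(\pi,\mu_0,\mu_1)$ of $\Theta=(0,1)^3$. For a table, put
$$C=\mu_1-\mu_0,\qquad V=\max(\mu_0,\mu_1),\qquad m=\pi\mu_1+(1-\pi)\mu_0,$$
$$\nu_1=\frac{\pi\mu_1}{m},\qquad \nu_0=\frac{\pi(1-\mu_1)}{1-m}.$$
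For binary $Y$, a table is a complete law of $(A,Y)$, and $\nu_y=\Pr(A=1\mid Y=y)$ is the retrospective propensity score. Note that
$$\pi=m\nu_1+(1-m)\nu_0,\qquad \nu_1-\nu_0=\frac{\pi(1-\pi)}{m(1-m)}\,C. \tag{2.1}$$
Let $J^{\rm o}(\vartheta)$ be the closed interval with endpoints $\mu_0,\mu_1$, and $J^{\rm p}(\vartheta)$ the one with endpoints $\nu_0,\nu_1$. The labels stand for outcome and propensity.

The mean $S_\vartheta(a,b)$ of the *A*-learning score $(A-a)(Y-b)$ has three forms:
$$S_\vartheta(a,b)=\pi(1-\pi)C+(\pi-a)(m-b), \tag{2.2}$$
$$S_\vartheta(a,b)=\pi(1-a)(\mu_1-b)+(1-\pi)a(b-\mu_0), \tag{2.3}$$
$$S_\vartheta(a,b)=m(1-b)(\nu_1-a)+(1-m)b(a-\nu_0). \tag{2.4}$$

**Condition 1.** For a known $\eta\in(0,1/2)$, each $\vartheta_t=(\pi_t,\mu_{t,0},\mu_{t,1})$ lies almost surely in $\Theta_\eta=[\eta,1-\eta]^3$.

The restriction on the means can be arranged by rescaling $Y$ before the tables are formed.

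### 2.2. The procedure

A *candidate* is a collection $c=(d_t,k_t,u_t)_{t\le T}$ of functions of the history. It consists of a rule $d_t$, a type $k_t\in\{\mathrm o,\mathrm p\}$ and a working function $u_t\in[\eta,1-\eta]$. Its specification error is $e(c)=\sum_t\mathrm Ee_t$, where
$$e_1=\operatorname{dist}\{u_1,J^{k_1}(\vartheta_1)\},\qquad 
e_t=\begin{cases}|u_t-V_t|,&k_t=\mathrm o,\\ |u_t-\pi_t|,&k_t=\mathrm p,\end{cases}\quad t\ge2 .$$

Consider an ordered pair $(c,c')$. Put $\sigma_t=2d_t-1$ and $\bar u_t=(u_t+u_t')/2$. Let $q_t=\eta$ if $\sigma_t(u_t-u_t')\ge0$, and $q_t=1-\eta$ otherwise. Choose a propensity $f_t$ and a baseline $g_t$ as follows.

| $(k_t,k_t')$ | $(\mathrm o,\mathrm p)$ | $(\mathrm p,\mathrm o)$ | $(\mathrm o,\mathrm o)$ | $(\mathrm p,\mathrm p)$ |
|---|---|---|---|---|
| $(f_t,g_t)$ | $(u_t',u_t)$ | $(u_t,u_t')$ | $(q_t,\bar u_t)$ | $(\bar u_t,q_t)$ |

Write $f_t^d=d_tf_t+(1-d_t)(1-f_t)$ and $\omega_t=\mathbf 1\{A_t=d_t\}/f_t^d$. Define the pseudo-outcomes
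$$W_{T+1}(c,c')=Y,\qquad W_t(c,c')=g_t+\omega_t\{W_{t+1}(c,c')-g_t\}.$$
Let $I_t(d)=\mathbf 1\{A_j=d_j\text{ for all }j<t\}$ and $D_t=I_t(d)I_t(d')\mathbf 1\{d_t\ne d_t'\}$. At most one $D_t$ is nonzero. The score of $c$ against $c'$ is
$$\psi(c,c')=\sum_{t=1}^TD_t\{W_t(c,c')-W_t(c',c)\}=-\psi(c',c). \tag{2.5}$$
For $T=1$ this equals $(d-d')(A-f)(Y-g)/\{f(1-f)\}$.

Given a class $\mathcal C$ of candidates, let $\hat c$ minimize, to within $1/n$,
$$\Gamma(c)=\sup_{c'\in\mathcal C}\mathbb P_n\psi(c',c), \tag{2.6}$$
and let $\hat d$ be its regime. For uncountable classes we make the usual measurability assumptions.

**Remark 2.1.** The selection principle (2.6) comes from estimation by tests [Birgé (2006), Baraud, Birgé and Sart (2017)]. Xie and Jiang (2021) and van der Laan, Syrgkanis and Kallus (2026) use tournaments in reinforcement learning. The recursion for $W_t$ is standard augmented inverse probability weighting. The additional ingredient here is the pair-specific choice of $(f_t,g_t)$, which controls the sign of the bias through all stages.

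## 3. Oracle inequality for the value function

**Condition 2.** There are $\kappa\ge0$ and $B_0\ge1$ such that $\Pr(|C_t|\le\tau)\le B_0\tau^\kappa$ for all $t$ and all $\tau>0$.

**Condition 3.** On any $n$ observations, the class $\{\psi(c,c'):c,c'\in\mathcal C\}$ has a $1/n$-net in the maximum norm with at most $e^v$ elements, where $v\ge1$.

Condition 2 always holds with $\kappa=0$. For $N\ge2$ candidates, Condition 3 holds with $v=2\log N$.

**Theorem 3.1.** *Under Conditions 1–3, there is $K=K(\eta,T,B_0)$ such that, with probability at least $1-\delta$,*
$$R(\hat d)\le K\left[\inf_{c\in\mathcal C}\{R(d)+e(c)\}+\left\{\frac{v+\log(8/\delta)}n\right\}^{(1+\kappa)/(2+\kappa)}\right],$$
*where $d$ denotes the regime of $c$.*

Now let each history have dimension at most $p$, with $p\ge2$. Consider the candidates with $d_t(x)=\mathbf 1\{x^\top\beta_t>0\}$ and with each $k_t$ constant in $x$. Their working functions are the truncations to $[\eta,1-\eta]$ of
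$$x^\top\theta_t+d_t(x)\,x^\top\tilde\theta_t\quad(\text{type o}),\qquad \{1+\exp(-x^\top\alpha_t)\}^{-1}\quad(\text{type p}).$$
Every coefficient vector has at most $s$ nonzero entries.

**Corollary 3.1.** *Assume Conditions 1 and 2. If one of these candidates has $R(d)=e(c)=0$, then*
$$\mathrm ER(\hat d)\le K\{s\log(pn)/n\}^{(1+\kappa)/(2+\kappa)}.$$

**Proposition 3.1.** *Let $T=1$, $\eta\le1/4$, $B_0\ge4^\kappa$, $p\ge2s$ and $s\log_2(p/s)\le n$. In the model of Corollary 3.1, even if $\pi=\mu_0=1/2$ is known, the minimax expected regret is at least a positive constant times $\{s\log(p/s)/n\}^{(1+\kappa)/(2+\kappa)}$.*

The proposition is a standard consequence of Assouad's lemma. The two bounds agree in order when $p/s\ge n^\epsilon$ for a fixed $\epsilon>0$.

**Remark 3.1.** Corollary 3.1 covers all $2^T$ patterns of correct specification. It needs no eigenvalue or minimum-signal condition, and it assumes nothing about the model that is wrong.

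Under Condition 1, the class contains the two-stage working models of Shi et al. (2018), because a linear baseline and contrast give $V_2=x^\top\theta_2+d_2x^\top\beta_2$. Their bound contains $\sigma_0^{4/3}$, where $\sigma_0$ measures the nonlinearity of the first contrast. Theorem 3.1 replaces this by a multiple of the smallest regret in the class, which vanishes whenever the optimal rule is sparse linear. When all contrasts are linear, their bound can be faster.

## 4. Working models for a single decision

A *summary* is a continuous map $\phi:\Theta\to\mathbb R^l$. Given summaries $\phi_1,\dots,\phi_T$, a *hypothesis* specifies a rule $d_t$ and an $\mathbb R^l$-valued function $z_t$ of the history for each stage. It is *correct* if, almost surely and for all $t$, the treatment $d_t$ is optimal and $z_t=\phi_t(\vartheta_t)$.

A finite list of hypotheses defines a model. It consists of all laws that satisfy Condition 1 and make some listed hypothesis correct. Nothing else is restricted.

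**Definition 4.1.** The summaries $(\phi_1,\dots,\phi_T)$ are *adequate* if, for every $\eta$ and every finite list, the minimax expected regret over this model tends to zero. The estimator may return any regime, listed or not.

This is a weak requirement, since it asks only for consistency and only over finite classes. In the rest of this section $T=1$.

### 4.1. Real-valued summaries

**Theorem 4.1.** *A real-valued summary $\phi$ is adequate if and only if $\phi=\chi\circ M$, where $\chi$ is continuous and strictly monotone on $(0,1)$ and one of the following holds:*

a. *$M(\vartheta)\in J^{\rm o}(\vartheta)$ for every $\vartheta\in\Theta$;*

b. *$M(\vartheta)\in J^{\rm p}(\vartheta)$ for every $\vartheta\in\Theta$.*

*For a list of $N\ge2$ hypotheses, expected regret $K(\eta)\sqrt{\log N/n}$ is then attainable. This remains true if different hypotheses use different adequate real-valued summaries.*

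**Remark 4.1.** Family (a) contains $\mu_0$, $\mu_1$, their arithmetic and geometric means, $m$ and $V$. Family (b) contains $\pi$, $\nu_0$ and $\nu_1$. The function $\nu_0$ is familiar from odds ratio models [Tchetgen Tchetgen, Robins and Rotnitzky (2010)]. The summaries $C$, $2\mu_0-\mu_1$ and $\pi\mu_1$ are inadequate.

There are no intermediate rates: a real-valued summary gives either root-$n$ regret or inconsistency. Multiple robustness is also automatic, since summaries that work separately work together.

**Remark 4.2.** That conditions (a) and (b) prevent Simpson's paradox is essentially the homogeneity criterion of Mittal (1991). Theorem 4.1 adds that no other continuous function works, and that the paradox is the only obstruction to learning.

### 4.2. Vector-valued summaries

The *pool* $\bar\vartheta$ of finitely many tables $\vartheta^j$, with probability weights $\lambda_j$, is the table of the mixed law:
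$$\bar\pi=\sum_j\lambda_j\pi^j,\qquad 
\bar\mu_1=\frac{\sum_j\lambda_j\pi^j\mu_1^j}{\bar\pi},\qquad 
\bar\mu_0=\frac{\sum_j\lambda_j(1-\pi^j)\mu_0^j}{1-\bar\pi}.$$
Pooling preserves $\Theta_\eta$, and $S_{\bar\vartheta}=\sum_j\lambda_jS_{\vartheta^j}$. We distinguish the pooled quantities $\bar C=C(\bar\vartheta)$ and $\bar V=V(\bar\vartheta)$ from the averages
$$\tilde C=\sum_j\lambda_j|C(\vartheta^j)|,\qquad \tilde V=\sum_j\lambda_jV(\vartheta^j).$$
For $d\in\{0,1\}$, let
$$L(z,d)=\{\vartheta:\phi(\vartheta)=z,\ (2d-1)C\ge0\},\qquad L_\eta(z,d)=L(z,d)\cap\Theta_\eta .$$

**Theorem 4.2.** *Fix $\eta$ and a summary $\phi$ of any dimension. The following are equivalent.*

a. *There is $K$ such that, for every $n$ and every list of $N\ge2$ hypotheses, some procedure that selects a listed rule has worst-case expected regret at most $K\sqrt{\log N/n}$.*

b. *There is $\gamma>0$ such that every pool of tables from any one set $L_\eta(z,d)$ satisfies $(2d-1)\bar C\ge\gamma\tilde C$.*

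*When they hold, the rate in* (a) *is attained by* (2.6) *with scores $(d-d')\{A-a(X)\}\{Y-b(X)\}$, where the functions $a$ and $b$ depend only on the two hypotheses being compared.*

Condition (b) says that pooling retains a fixed fraction of the treatment effect. Unlike Theorems 4.1 and 5.1, this theorem concerns only procedures that select from the list.

## 5. Working models for backward induction

To isolate the role of a later stage, we let $T=2$ and give the first stage a correct propensity model. We call $\phi$ *adequate for backward induction* if $(\pi,\phi)$ is adequate.

**Theorem 5.1.** *A summary $\phi$ of any dimension is adequate for backward induction if and only if*
$$\text{on each set }L(z,d),\text{ either }\pi\text{ or }V\text{ is constant.} \tag{5.1}$$
*A real-valued summary satisfies* (5.1) *if and only if it is a strictly monotone function of $\pi$ or of $\max(\mu_0,\mu_1)$.*

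*For any $T$, if $\phi_1$ is as in Theorem 4.1 and $\phi_2,\dots,\phi_T$ satisfy* (5.1)*, then expected regret $K(\eta,T)\sqrt{\log N/n}$ is attainable for every list of $N\ge2$ hypotheses.*

The pairs $(\mu_0,C)$ and $(\pi,C)$ used by Shi et al. (2018) satisfy (5.1). Removing the contrast model affects them differently: $\pi$ remains adequate, while $\mu_0$ does not.

**Corollary 5.1.** *Consider two-stage laws with a binary outcome, no first-stage covariate and $\eta=0.1$. Suppose it is known that $\pi_1=1/2$, that the baselines are $\mu_{1,0}=0.41$ and $\mu_{2,0}\equiv0.1$, and that treatment 1 is strictly optimal for everyone at the second stage. For every $n$, the minimax expected regret is at least $0.045$.*

**Remark 5.1.** Treatment effects can be measured against a fixed reference treatment, as in Robins's blip functions, or against the optimal one, as in Murphy's regret functions. When the effects are modelled, these are reparametrizations of each other [Moodie, Richardson and Stephens (2007)]. Their reference means are $\mu_0$ and $V$, respectively. Theorem 5.1 separates the two once only the rule is modelled, and shows that $V$ is then the only outcome summary that works.

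## 6. Discussion

### 6.1. Role of the dimension

The impossibility proofs hide confounding in a fine partition of the covariate space. The number of cells need only be large compared with $n^2$. The bound of Corollary 5.1 therefore persists, up to $o(1)$, with $p$ independent binary covariates whenever $2^p/n^2\to\infty$.

### 6.2. Limitations

Our results are statistical. For finite lists, (2.6) takes $O(N^2nT)$ operations once the candidates are evaluated, but we give no polynomial-time algorithm for the sparse class. The constant in Theorem 3.1 is exponential in $T$, and we have not optimized its dependence on $\eta$. The classifications concern two treatments and continuous functions of the table.

## APPENDIX: PROOFS

The constant $K$ may change from line to line.

### A.1. Proof of Theorem 3.1

Let $\Delta_t(d)=V_t-\mu_{t,d_t}$ and $\rho(d)=\sum_t\mathrm E\{I_t(d)\Delta_t(d)\}$. Define $\pi_t^d$ in the same way as $f_t^d$. Telescoping $V_t$ along the regime $d$ gives
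$$R(d)=\sum_t\mathrm E\Big\{I_t(d)\Delta_t(d)\Big/\prod_{j<t}\pi_j^d\Big\}.$$
Hence
$$\rho(d)\le R(d)\le\eta^{-T}\rho(d). \tag{A.1}$$

**Lemma A.1.** *For all candidates $c,c'$,*
$$\mathrm E\psi(c,c')\ge\eta^2\rho(d')-K\{\rho(d)+e(c)\}.$$

*Proof.* At a given history, associate with each candidate a segment of the square $[\eta,1-\eta]^2$. It is $\{(a,b):b=u_t\}$ for type o and $\{(a,b):a=u_t\}$ for type p. Then
$$\sigma_t(a-f_t)(b-g_t)\ \begin{cases}\ge0&\text{on the segment of }c,\\ \le0&\text{on the segment of }c'.\end{cases} \tag{A.2}$$
Indeed, for different types the product vanishes on both segments. For types (o, o) it equals $\pm\sigma_t(u_t-u_t')(a-q_t)/2$, and $q_t$ was chosen to make $\sigma_t(u_t-u_t')(a-q_t)\ge0$. The case (p, p) is symmetric. Note also that where $d_t\ne d_t'$, exchanging $c$ and $c'$ leaves $(f_t,g_t)$ unchanged.

Define the one-step bias
$$\xi_t=\mathrm E\{g_t+\omega_t(V_{t+1}-g_t)\mid X_t\}-V_t
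=\frac{\sigma_t(\pi_t-f_t)(V_t-g_t)-\pi_t^d\Delta_t(d)}{f_t^d}.$$
The recursion for $W_t$ gives
$$\mathrm E\{W_t(c,c')\mid X_t\}-V_t=\sum_{j\ge t}\mathrm E(\omega_t\cdots\omega_{j-1}\xi_j\mid X_t).$$
Put $U_j=\sum_{t\le j}D_t\,\omega_t\cdots\omega_{j-1}$, and let $\xi_j',U_j'$ be the corresponding quantities for $(c',c)$. Then
$$\mathrm E\psi(c,c')=\sum_j\mathrm E(U_j\xi_j-U_j'\xi_j'). \tag{A.3}$$

*Stages $j\ge2$.* Changing one coordinate of $(\pi_j,V_j)$ by $e_j$ moves it onto the segment of $c$. Applying (A.2) to both orders of the pair gives
$$\xi_j\ge-\eta^{-1}\{\Delta_j(d)+e_j\},\qquad -\xi_j'\ge\eta\Delta_j(d')-\eta^{-1}e_j. \tag{A.4}$$
Only the error of $c$ appears in these bounds.

*Stage 1.* Here $U_1=U_1'=D_1$. We drop the stage index. On $\{D_1=1\}$,
$$\xi-\xi'=\frac{\sigma S_\vartheta(f,g)}{f(1-f)}.$$
Let $\tilde u$ be the point of $J^k(\vartheta)$ nearest to $u$. We decompose
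$$S_\vartheta(f,g)=\begin{cases}S_\vartheta(f,\tilde u)+(\pi-f)(\tilde u-g),&k=\mathrm o,\\ S_\vartheta(\tilde u,g)+(\tilde u-f)(m-g),&k=\mathrm p.\end{cases}$$
By (A.2), $\sigma$ times the second term is at least $-e_1$.

The first term has the form $wC$. For type o, (2.3) shows that $w$ is a convex combination of $\pi(1-f)$ and $(1-\pi)f$. For type p, (2.1) and (2.4) show that it is a convex combination of $\pi(1-\pi)(1-g)/(1-m)$ and $\pi(1-\pi)g/m$. In both cases $\eta^2\le w\le\eta^{-1}$. Since $\sigma C=\Delta_1(d')-\Delta_1(d)$ on $\{D_1=1\}$, we get there
$$\xi_1-\xi_1'\ge\eta^2\Delta_1(d')-\eta^{-3}\{\Delta_1(d)+e_1\}. \tag{A.5}$$

*Summation.* We have $0\le U_j\le\eta^{-T}I_j(d)$ and $0\le U_j'\le\eta^{-T}$. Moreover,
$$U_j'\Delta_j(d')\ge I_j(d')\Delta_j(d')-I_j(d)\Delta_j(d). \tag{A.6}$$
To check this, we may assume $I_j(d')=1$. If the rules first disagree at some $t\le j$, then $D_t=1$ and $U_j'\ge1$. If they agree through stage $j$, the right side is zero. Substituting (A.4)–(A.6) into (A.3) proves the lemma. ∎

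We use the following inequality of Pollard and Haussler [Haussler (1992), Theorem 2]. For a suitably measurable class $\mathcal H$ of $[0,1]$-valued functions, $\zeta>0$ and $0<\epsilon<1$,
$$\Pr\{\exists h\in\mathcal H:|\mathbb P_nh-\mathrm Eh|>\epsilon(\zeta+\mathbb P_nh+\mathrm Eh)\}\le4\,\mathrm E\mathcal N_1(\epsilon\zeta/8)\,e^{-\epsilon^2\zeta n/16},$$
where $\mathcal N_1$ is the empirical $L_1$ covering number.

Put $v_\delta=v+\log(8/\delta)$. We may assume $v_\delta\le n$, since $R\le1$. The recursion gives $|\psi|\le B\sum_tD_t$ with $B=2(3/\eta)^T$. Apply the inequality to the positive and negative parts of $\psi/B$, with
$$\tau=(v_\delta/n)^{1/(2+\kappa)},\qquad \epsilon=\frac{\eta^2\tau}{8B},\qquad \zeta=\frac{16v_\delta}{n\epsilon^2}.$$
As $\epsilon\zeta/8\ge1/n$, the covering number is at most $2e^v$. Since $\epsilon\le1/2$, with probability at least $1-\delta$ all pairs satisfy
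$$|\mathbb P_n\psi-\mathrm E\psi|\le4B\epsilon\Big(\zeta+\sum_t\mathrm ED_t\Big).$$
On $\{D_t=1\}$ we have $|C_t|=\Delta_t(d)+\Delta_t(d')$. Condition 2 therefore gives
$$\sum_t\mathrm ED_t\le TB_0\tau^\kappa+\{\rho(d)+\rho(d')\}/\tau .$$
Combining these bounds with Lemma A.1, we obtain for all $c,c'$
$$\mathbb P_n\psi(c,c')\ge\tfrac12\eta^2\rho(d')-K\{\rho(d)+e(c)+\tau^{1+\kappa}\}. \tag{A.7}$$
By antisymmetry, $\Gamma(c)\le K\{\rho(d)+e(c)+\tau^{1+\kappa}\}$. Also,
$$\mathbb P_n\psi(c,\hat c)\le\Gamma(\hat c)\le\Gamma(c)+1/n .$$
Taking $c'=\hat c$ in (A.7) and using (A.1) completes the proof. ∎

### A.2. Proofs of Corollary 3.1 and Proposition 3.1

For the corollary, we verify Condition 3. Fix $n$ observations. A pair of candidates has at most $4^Tp^{6Ts}$ choices of types and supports. Recall that $N$ affine functions of $r$ variables have at most $(2N+1)^r$ sign patterns. Thus, given the supports, the rules take at most $(Kn)^{Ks}$ patterns on the sample.

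Given these patterns, the linear indices in $u_t$ and $u_t'$ are linear in the coefficients. Compare them with each other, and with the thresholds corresponding to a grid of mesh $1/(Kn)$ on $[\eta,1-\eta]$ that includes both endpoints. There are at most $(Kn)^{Ks}$ outcomes. Each outcome determines every $q_t$ that is used, and locates $u_t,u_t'$ to within the mesh.

With the discrete quantities fixed, $\psi$ is Lipschitz in $(u_t,u_t')_{t\le T}$, with a constant depending only on $\eta$ and $T$. Hence $v\le Ks\log(pn)$. Integrating the tail bound of Theorem 3.1 proves the corollary.

For the proposition, put $r=\lfloor\log_2(p/s)\rfloor$. Take $s$ disjoint blocks of coordinates, each indexed by $\varepsilon\in\{\pm1\}^r$. For each block and each $j\le r$, define a point that vanishes outside the block and whose $\varepsilon$-coordinate is $\varepsilon_j$. Choosing one coordinate per block realizes any sign pattern on these $sr$ points.

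Let $\tau=(sr/n)^{1/(2+\kappa)}$. Give each point mass $\tau^\kappa/(sr)$ and contrast $\pm\tau/4$. Put the remaining mass at the origin, with contrast $-1/4$, and take $Y$ binary. Condition 2 holds with $B_0=4^\kappa$. Laws that differ in one sign have $n$-sample Kullback–Leibler divergence at most $2n\tau^{2+\kappa}/(3sr)=2/3$. Each wrong sign costs $\tau^{1+\kappa}/(4sr)$, so Assouad's lemma gives the result. ∎

### A.3. Hiding a pool

The following device is due to Robins and Ritov (1997). Let $X$ be uniform on $[0,1]$ and let $Y$ be binary. Divide $[0,1]$ into $G$ equal cells. Independently for each cell, assign the table $\vartheta^j$ with probability $\lambda_j$. Call the resulting law a *mosaic*. Let $\bar P$ be the law with constant table $\bar\vartheta$.

Average over the assignment. Given that the $n$ covariates fall in distinct cells, the sample has the same law as under $\bar P$. The two sample laws therefore differ by at most $n^2/G$ in total variation. The tables in unvisited cells remain independent draws given the sample. As $G\to\infty$, the mosaic's averages of $|C|$ and $V$ converge in probability to $\tilde C$ and $\tilde V$.

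**Lemma A.2.** *If $\phi$ is adequate for $T=1$, then*
$$\text{every pool from one set }L(z,d)\text{ with }\tilde C>0\text{ has }(2d-1)\bar C\ge0. \tag{A.8}$$

*Proof.* Suppose a pool violates (A.8), and choose $\eta$ so that its tables lie in $\Theta_\eta$. List the constant hypotheses $(d,z)$ and $(1-d,\phi(\bar\vartheta))$. The first is correct for every mosaic, and the second for $\bar P$.

For any estimator, let $\ell$ be the expected Lebesgue measure of $\{\hat d\ne d\}$ under $\bar P$. Its risk under $\bar P$ is $|\bar C|(1-\ell)$. Its average risk over mosaics is at least $\tilde C\ell-(n+n^2)/G$. Letting $G\to\infty$ shows that the minimax risk is at least $\min(\tilde C,|\bar C|)/2$ for every $n$. ∎

### A.4. Proof of Theorem 4.1

*Sufficiency.* Convert a hypothesis $(d,z)$ into a candidate of type o in case (a) and of type p in case (b). Let $u$ be $\chi^{-1}(z)$ truncated to $[\eta,1-\eta]$, with $u=1/2$ where the inverse is undefined. For $\vartheta\in\Theta_\eta$, both intervals $J^k(\vartheta)$ meet $[\eta,1-\eta]$, because they contain $\mu_0$ and $\pi$, respectively. Truncation thus preserves membership in them. A correct hypothesis has $R(d)=e(c)=0$, and Theorem 3.1 applies with $\kappa=0$.

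*Necessity.* We use only continuity and (A.8). Call $(a,b,b)$ a null table, and put $F(a,b)=\phi(a,b,b)$.

*Step 1: if $F(a,b)=F(a',b')$, then $a=a'$ or $b=b'$.* Let $z$ be the common value. The equally weighted pool of the two null tables has
$$\bar\pi(1-\bar\pi)\bar C=(a-a')(b-b')/4 .$$
Suppose this is negative. If $\phi$ takes the value $z$ at a table with $C>0$, adding that table with a small weight contradicts (A.8).

Otherwise, $\phi-z$ has a constant strict sign on the connected set $\{C>0\}$. Apply the intermediate value theorem along the paths $(a,b,b+\epsilon)$ and $(a',b',b'+\epsilon)$. This gives two tables with $C>0$ and equal values of $\phi$, arbitrarily close to the two null tables. Their pool has $\bar C<0$, which again contradicts (A.8). A positive product is excluded in the same way, using $\{C<0\}$.

*Step 2: $F(a,b)=\chi(a)$ or $F(a,b)=\chi(b)$, with $\chi$ strictly monotone.* By Step 1, $F(a',b')-F(a,b)$ has a constant strict sign on each of the connected sets
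$$\{a<a',\,b<b'\},\qquad \{a<a',\,b>b'\}.$$
Replacing $\phi$ by $-\phi$ if necessary, take the first sign to be positive.

If the second is positive too, then $F(a',b')>F(a,b)$ whenever $a'>a$ and $b'\ne b$. Letting $a'\downarrow a$ gives $F(a,b')\ge F(a,b)$ for all $b,b'$. So $F$ depends only on $a$, and it is strictly increasing. If the second sign is negative, the same argument applies with the coordinates exchanged.

*Step 3: the interval condition.* The set $\Theta'=\phi^{-1}\{\chi((0,1))\}$ is open and nonempty. Define $M=\chi^{-1}\circ\phi$ on it. Take $\vartheta\in\Theta'$ with $C\ne0$, and any $(a,b)$ with $F(a,b)=\phi(\vartheta)$. Pool $\vartheta$ and $(a,b,b)$ with weights $\epsilon$ and $1-\epsilon$. By (2.2),
$$\bar\pi(1-\bar\pi)\bar C=\epsilon S_\vartheta(a,b)-\epsilon^2(\pi-a)(m-b).$$
Letting $\epsilon\downarrow0$ in (A.8) yields $C\,S_\vartheta(a,b)\ge0$.

If $F=\chi(b)$, this holds for $b=M(\vartheta)$ and every $a$. Sending $a$ to $0$ and to $1$ in (2.3) gives
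$$C(\mu_1-M)\ge0,\qquad C(M-\mu_0)\ge0,$$
so $M\in J^{\rm o}$. If $F=\chi(a)$, sending $b$ to $0$ and to $1$ in (2.4) gives $M\in J^{\rm p}$ in the same way. When $C=0$, the respective conclusion holds by the definition of $F$.

*Step 4: $\Theta'=\Theta$.* Suppose $\vartheta^i\in\Theta'$ converges to $\vartheta\in\Theta$. By Step 3, the values $M(\vartheta^i)$ stay in a compact subset of $(0,1)$. Hence $\phi(\vartheta)\in\chi((0,1))$. So $\Theta'$ is both open and closed in the connected set $\Theta$. ∎

### A.5. Proof of Theorem 4.2

The main step shows that two sets of tables can be separated by a score of the special form $(A-a)(Y-b)$. The change of variables is the one used by Minty (1962) for monotone operators.

**Lemma A.3.** *Let $L^+$ and $L^-$ be nonempty compact sets of tables, and let $\gamma'\ge0$. Suppose that*
$$\bar\pi(1-\bar\pi)\bar C-\gamma'\sum_j\lambda_jC(\vartheta^j)$$
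*is nonnegative for all pools from $L^+$ and nonpositive for all pools from $L^-$. Then there is $(a,b)\in[-2,2]^2$ such that $S_\vartheta(a,b)\ge\gamma'C$ on $L^+$ and $S_\vartheta(a,b)\le\gamma'C$ on $L^-$.*

*Proof.* For $y\in[-1,1]^2$, put $H_\vartheta(y)=S_\vartheta(y_1+y_2,y_1-y_2)-\gamma'C$. By (2.2),
$$H_\vartheta(y)=\{\pi(1-\pi)-\gamma'\}C+\Big(y_1-\frac{\pi+m}2\Big)^2-\Big(y_2-\frac{\pi-m}2\Big)^2 .$$
Thus $H^+=\min_{L^+}H_\vartheta$ is strictly concave in $y_2$, and $H^-=\max_{L^-}H_\vartheta$ is strictly convex in $y_1$. Both are continuous.

Fix $y_1$. For any pool from $L^+$, take $y_2=(\bar\pi-\bar m)/2$. The identity $S_{\bar\vartheta}=\sum_j\lambda_jS_{\vartheta^j}$ and the hypothesis give $\sum_j\lambda_jH_{\vartheta^j}(y)\ge0$. By the minimax theorem, every finite subset of $L^+$ admits a $y_2$ at which all its functions $H_\vartheta$ are nonnegative. Compactness then gives $\max_{y_2}H^+(y)\ge0$. Symmetrically, $\min_{y_1}H^-(y)\le0$ for every $y_2$.

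The unique optimizers $y_2^*(y_1)$ and $y_1^*(y_2)$ are continuous. Their composition maps $[-1,1]$ into itself, so it has a least fixed point $y_1$. At $y=(y_1,y_2^*(y_1))$ we have $H^+\ge0\ge H^-$. ∎

*Proof that* (b) *implies* (a). Consider a covariate value at which two hypotheses disagree. Let $L^+$ be the set $L_\eta(z,1)$ of the one recommending treatment 1, and $L^-$ the set $L_\eta(z',0)$ of the other. Replace an empty set by $\{(1/2,1/2,1/2)\}$. Lemma A.3 applies with $\gamma'=\eta^2\gamma$.

The resulting $(a,b)$ is a Borel function of $(z,z')$. Indeed, $H^\pm$ are continuous in $y$, and semicontinuous in $z$ or $z'$ on the compact sets where $L_\eta$ is nonempty. Their unique optimizers and the least fixed point are therefore Borel.

Put $\psi(c,c')=(d-d')(A-a)(Y-b)$. This score is antisymmetric and bounded by $9$. If $c$ is correct, then $\mathrm E\psi(c,c')\ge\gamma'R(d')$ for all $c'$. Let
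$$\Xi=\max_{c'}(\mathrm E-\mathbb P_n)\psi(c,c').$$
An exact minimizer of (2.6) satisfies $\mathbb P_n\psi(c,\hat c)\le\Gamma(\hat c)\le\Gamma(c)\le\Xi$. Hence $\gamma'R(\hat d)\le2\Xi$. Hoeffding's lemma gives $\mathrm E\Xi\le9\sqrt{2\log N/n}$.

*Proof that* (a) *implies* (b). By symmetry, consider a pool from $L_\eta(z,1)$. Set $\vartheta'=\bar\vartheta$ if $\bar C\le0$, and $\vartheta'=(\bar\pi,\bar\mu_0,\bar\mu_0)$ otherwise. Treatment 0 is optimal at $\vartheta'$.

In the first experiment, place a mosaic on the left half of $[0,1]$ and the table $\vartheta'$ on the right half. The hypothesis equal to $(1,z)$ on the left and $(0,\phi(\vartheta'))$ on the right is correct. In the second experiment, exchange the halves. List these two hypotheses.

Write $\bar C_\pm$ for the positive and negative parts of $\bar C$. As $G\to\infty$, the regret of the wrong selection tends in probability to $(\tilde C+\bar C_-)/2$. The two limiting sample laws have Kullback–Leibler divergence at most $n\bar C_+^2/\eta^2$. If this is at most $1/2$, Pinsker's inequality shows that any selector errs with probability at least $1/4$ in one experiment. Therefore
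$$\tilde C+\bar C_-\le8K/\sqrt n\qquad\text{whenever } n\bar C_+^2\le\eta^2/2 .$$

If $\bar C\le0$, letting $n\to\infty$ gives $\tilde C=\bar C=0$. If $0<\bar C\le\eta/2$, taking $n=\lfloor\eta^2/(2\bar C^2)\rfloor$ gives $\tilde C\le16K\bar C/\eta$. If $\bar C>\eta/2$, then $\tilde C\le1\le2\bar C/\eta$. This proves (b). ∎

### A.6. Proofs of Theorem 5.1 and Corollary 5.1

*Sufficiency of* (5.1). At each history of a stage $t\ge2$, convert $(d_t,z_t)$ as follows. If $\pi$ is constant on $L_\eta(z_t,d_t)$, use type p with that constant. Otherwise use type o with the constant value of $V$. Where the set is empty, use type p with value $1/2$.

This conversion is Borel, because the extrema of $\pi$ and $V$ over $L_\eta(z,d)$ are semicontinuous in $z$. Convert the first stage as in Section A.4. A correct hypothesis yields $R(d)=e(c)=0$, so Theorem 3.1 gives the stated rate for every $T$.

*Necessity of* (5.1). Suppose that neither $\pi$ nor $V$ is constant on $L(z,d)$. Then this set contains two tables with $\pi\ne\pi'$ and $V\ne V'$. Indeed, otherwise two tables with different $\pi$ would share a value of $V$. Every other table differs in $\pi$ from one of them, so it would share that value too.

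We claim that some pool of these two tables has $\bar V\ne\tilde V$. For weights $\lambda,1-\lambda$ with $0<\lambda<1$, the difference $\bar\mu_a-\lambda\mu_a-(1-\lambda)\mu_a'$ is a nonzero multiple of
$$(\pi-\pi')(\mu_a-\mu_a'). \tag{A.9}$$
Hence $\bar\mu_d\ne\tilde V$. If the claim were false, we would have $\bar\mu_{1-d}=\tilde V$ for every $\lambda$. Letting $\lambda$ tend to $1$ and to $0$ would give $\mu_{1-d}=V$ and $\mu_{1-d}'=V'$. Then (A.9) with $a=1-d$ would give $\bar\mu_{1-d}\ne\tilde V$, a contradiction.

Fix such a pool and put $w=(\bar V+\tilde V)/2$. Let there be no first-stage covariate, let $A_1$ be a fair coin, and let $Z_2$ be uniform on $[0,1]$ and independent of $A_1$. After $A_1=0$, use the second-stage table $(1/2,w,w)$. After $A_1=1$, use either a mosaic or $\bar P$. Condition 1 holds for small $\eta$. Four hypotheses cover all these laws: there are two choices of $d_1$, and two choices of the rule and summary value after $A_1=1$.

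Under $\bar P$, the first contrast is $(\bar V-\tilde V)/2$. Under the mosaic it converges in probability to $(\tilde V-\bar V)/2$. The two sample laws merge in total variation as $G\to\infty$. Any estimator therefore chooses the wrong first treatment with limiting probability at least $1/2$ in one of the two cases. For every $n$,
$$\text{the minimax expected regret is at least }|\bar V-\tilde V|/4. \tag{A.10}$$

*Real-valued summaries.* Strictly monotone functions of $\pi$ or $V$ clearly satisfy (5.1). Conversely, (5.1) implies (A.8). If $\pi$ is constant, $\bar C$ is the average of the contrasts. If $V$ is constant, then $\bar\mu_d=V\ge\bar\mu_{1-d}$. Section A.4 therefore gives $\phi=\chi\circ M$, with $M$ in family (a) or (b).

In case (a), any $\vartheta$ shares a set $L(z,d)$ with the null table $(a,M(\vartheta),M(\vartheta))$, for every $a$. Choosing $a\ne\pi$ forces $M(\vartheta)=V$. In case (b), it shares such a set with $(M(\vartheta),b,b)$, for every $b$. Choosing $b\ne V$ forces $M(\vartheta)=\pi$. This proves the theorem.

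*The corollary.* Pool $(0.8,0.1,0.2)$ and $(0.2,0.1,0.8)$ with equal weights. Then $\bar\vartheta=(0.5,0.1,0.32)$ and $\tilde V=0.5$, so $w=0.41$. In the construction above, use the table $(0.5,0.1,0.41)$ after $A_1=0$, which also has $V=w$. Every resulting law has the properties in Corollary 5.1, and (A.10) equals $0.18/4=0.045$. ∎
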